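# A Short Proof of the Finite-Sample Price of Unknown Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li (2026) determined, uniformly in dimension and rank, the excess Bayes risk of one-label Gaussian regression when the covariance subspace is unknown. We give a shorter, self-contained proof of their finite-sample theorem, with better constants on both sides. For the lower bound we project the Bayes rule onto linear functions of the query. Bessel's inequality then removes the query and the references together, at the cost of counting the query as two extra references. For the upper bound we use the minimum-norm property of the oracle and a second draw from the reference posterior. No cubic Gaussian contraction, exact curvature formula or analysis of principal components is needed.

**Keywords:** Bayes risk, unknown geometry, Bessel's inequality, Cramér–Rao bound, spiked covariance

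**MSC 2020:** 62C10; 62J05; 62H25.

## 1 Introduction

A predictor that does not know its input covariance can learn it from unlabelled references. How much accuracy is still lost after $m$ references? Li and Li (2026, Theorem 5) answer this for a Gaussian experiment with one label and a uniformly distributed spiked subspace. Their upper and lower bounds match for bounded spikes, in every dimension and rank and at every reference count. We reprove that theorem, including its explicit constants.

**Removing the query.** The query both defines the prediction target and carries information about the subspace. In the original lower bound these roles produce a cubic Gaussian polynomial, which is correlated with the second derivatives of the oracle and with the label score. All these moments are then evaluated. We separate the two roles before differentiating the oracle. The coefficient of the best linear approximation to the Bayes rule, as a function of the query, is a first-degree Hermite coefficient. Its derivatives with respect to the subspace are third-degree Hermite coefficients. Bessel's inequality therefore controls both (Lemma 2). In dimension at least three, symmetry then gives the correct rate in a few lines (Remark 5). One divergence estimate gives the stated constant in every dimension (Lemma 3).

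**An upper bound without spectral estimation.** The oracle coefficient is a minimum-norm interpolant, so its sensitivity to the covariance follows from the normal equations. This bounds the prediction cost by the posterior variance of the projector. To control that variance, we observe that a posterior draw fits the sample covariance as well as the truth does, in distribution (Lemma 4).

**Position among earlier methods.** The only earlier proof we know is that of Li and Li (2026). We keep their polar coordinates, their Haar integration by parts and their choice of the oracle gradient as test field. They also use a Hermite decomposition, in their Appendix A.4, as a second derivation of the cubic moments. Averaging a biased Cramér–Rao inequality over a prior is the approach of Young and Westerberg (1971), Brown and Gajek (1990) and Ben-Haim and Eldar (2009). Lemma 2 extends it to a target that involves an informative Gaussian observation. Our last step is a van Trees argument (Gill and Levit 1995), which Wahl (2023) developed for subspaces under the Haar prior. In the upper bound, exchanging the truth with a posterior draw is the Nishimori identity (see Miolane 2018), the net argument is standard (Vershynin 2018, Chapter 4), and the subspace rate is known (Cai et al. 2013).

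Section 2 fixes the model, Section 3 states the theorem and its three ingredients, and Section 4 compares the two proofs. The appendices contain the complete arguments, which use no result of the source paper.

## 2 Problem setup

Let $d\ge2$, $1\le r<d$ and $m\ge0$ be integers, and let $\lambda>0$ be known. Put

$$b=1+\lambda,\quad \alpha=\frac{\lambda}{b},\quad h=\frac{\lambda^2}{b},\quad p=r(d-r),\quad \kappa=\frac{p}{d(d+2)}.$$

Draw a rank-$r$ orthogonal projector $\Pi$ from the Haar distribution, and set

$$\Sigma=I+\lambda\Pi,\qquad A=\Sigma^{-1}=I-\alpha\Pi,\qquad L=\Sigma^{1/2}.$$

Conditionally on $\Pi$, draw $X,q,Z_1,\dots,Z_m\sim N(0,\Sigma)$ and $w\sim N(0,A/d)$ independently. The label is $y=X^Tw$, and the task is to predict $q^Tw$ from $O=(X,y,q,Z)$. We write $\|v\|_M^2=v^TMv$.

By Gaussian conditioning, an oracle that knows $\Pi$ predicts $g=q^T\theta$, where

$$\theta=\frac{y\,AX}{Q},\qquad Q=X^TAX.$$

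The Bayes rule is $\bar g=\mathbb E[g\mid O]$. Its excess risk over the oracle is

$$V_m=\mathbb E(\bar g-g)^2=\min_f\mathbb E\{f(O)-g\}^2, \tag{1}$$

where the minimum is over all square-integrable rules.

Define $e=L^{-1}X/\sqrt Q$, $U=y\sqrt{d/Q}$ and $T=\|\Pi e\|^2$. Given $(\Pi,q,Z)$, the variables $Q,e,U$ are independent, with $Q\sim\chi^2_d$, $e$ uniform on the sphere and $U\sim N(0,1)$. Hence $T\sim\mathrm{Beta}(r/2,(d-r)/2)$, and

$$\theta=\frac{U}{\sqrt d}L^{-1}e,\qquad \mathbb ET=\frac rd,\qquad \mathbb E\,T(1-T)=\kappa. \tag{2}$$

Up to a constant independent of $\Pi$, the density of $(X,y)$ given $\Pi$ is

$$\rho=Q^{-1/2}\exp\{-Q/2-dy^2/(2Q)\}. \tag{3}$$

### 2.1 Rotational derivatives

Let $(G_a)$ be an orthonormal basis of the skew-symmetric matrices for the inner product $\operatorname{tr}(G^TG')/2$. For a smooth function $F$ of the projector, put

$$D_aF(\Pi)=\frac{d}{dt}F\bigl(\exp(tG_a)\,\Pi\exp(-tG_a)\bigr)\Big|_{t=0}.$$

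Observations are always held fixed in these derivatives. Haar invariance gives $\int D_aF\,d\Pi=0$.

In every sum over $a$ below, the summand is quadratic in $G_a$, so the sum does not depend on the basis. To evaluate it at a given $\Pi$, we choose coordinates with $\Pi=\operatorname{diag}(I_r,0)$ and use the basis $G_{ij}=E_{ji}-E_{ij}$, $i<j$, where the $E_{ij}$ are matrix units. Only pairs $i\le r<j$ contribute, since the other rotations fix $\Pi$. For these pairs, with $B_{ij}=E_{ij}+E_{ji}$,

$$D_{ij}\Pi=B_{ij},\qquad D_{ij}^2\Pi=2(E_{jj}-E_{ii}),\qquad L(D_{ij}A)L=-\sqrt h\,B_{ij}. \tag{4}$$

## 3 Finite-sample information bounds

Write $\mathcal R_m=\kappa\min\{h/d,\ 1/(m+1)\}$.

**Theorem 1 (Uniform two-sided bound)** *For all $d\ge2$, $1\le r<d$, $m\ge0$ and $\lambda>0$,*

$$\frac{2\,\mathcal R_m}{1+2b+9h/4}\ \le\ \frac{2\kappa h}{2bd+(m+d+2+3/d)h}\ \le\ V_m\ \le\ 1650\,b^3\,\mathcal R_m. \tag{5}$$

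*In particular, $c_\Lambda\mathcal R_m\le V_m\le C_\Lambda\mathcal R_m$ whenever $0<\lambda\le\Lambda$, where*

$$c_\Lambda=\frac{2}{K_\Lambda+1},\qquad K_\Lambda=2(1+\Lambda)+\frac{11\Lambda^2}{4(1+\Lambda)},\qquad C_\Lambda=20480(1+\Lambda)^4.$$

The second assertion is Theorem 5 of Li and Li (2026). It follows from (5) because $b$ and $h$ increase with $\lambda$. By (1), the lower bound applies to every square-integrable rule that uses all of $O$.

The lower bound is built on the vector

$$\psi(\Pi,X,y)=A\,\mathbb E[q\bar g\mid\Pi,X,y].$$

Given $(\Pi,X,y)$, the variable $q^T\psi$ is the orthogonal projection of $\bar g$ onto the linear functions of $q$.

**Lemma 2 (The query counts as two references)**

$$V_m\ \ge\ \mathbb E\|\psi-\theta\|_\Sigma^2+\frac{1}{(m+2)h}\,\mathbb E\sum_a\|D_a\psi\|_\Sigma^2.$$

The query and the references have been integrated out of both terms. It remains to show that no function can be both close to $\theta$ and nearly constant in $\Pi$. Integration by parts reduces this to the following estimate.

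**Lemma 3 (Gradient and divergence of the oracle)** *Put*

$$\Gamma=\sum_a\|D_a\theta\|_\Sigma^2,\qquad \Delta=\rho^{-1}\sum_aD_a(\rho\,\Sigma D_a\theta).$$

*Then $J:=\mathbb E\Gamma=2\kappa h$ and $\mathbb E\|\Delta\|_A^2\le\{2bd+(d+3/d)h\}J$.*

Appendix A proves both lemmas and the lower bounds in (5). The upper bound follows from the next lemma, proved in Appendix B.

**Lemma 4 (Comparison with the reference posterior)** *Let $M=\mathbb E[\Pi\mid Z]$ and $\mathcal M=\mathbb E\|\Pi-M\|_F^2$. Then*

$$V_m\le\frac{b\lambda^2}{d^2}\mathcal M,\qquad \mathcal M\le\frac pd,\qquad\text{and}\qquad \mathcal M\le\frac{800\,b^2p}{m\lambda^2}\ \text{ if } m\ge16d.$$

### 3.1 The rate from symmetry alone

The following observation is not used in the proof of Theorem 1. It shows that Lemma 3 is needed only for the constant and for $d=2$.

**Remark 5 (No integration by parts when $d\ge3$)** Choose the first coordinate axis along $X$, and let $v_\perp$ denote the part of $v$ orthogonal to $X$. The Bayes rule is invariant under a common rotation of all inputs. Therefore $\psi(R\Pi R^T,X,y)=R\psi(\Pi,X,y)$ for every rotation $R$ fixing $X$. Keeping only the generators of these rotations and using $\Sigma\succeq I$ gives

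$$\sum_a\|D_a\psi\|_\Sigma^2\ge\sum_{2\le i<j}(\psi_i^2+\psi_j^2)=(d-2)\|\psi_\perp\|^2.$$

By (2) and $X^T\theta=y$,

$$\|\theta_\perp\|^2=\frac{U^2}{d}\Bigl(1-\alpha T-\frac1{1+\lambda T}\Bigr)=\frac{hU^2\,T(1-T)}{d(1+\lambda T)}.$$

Minimizing pointwise over $\psi_\perp$ in Lemma 2 now yields, for $d\ge3$,

$$V_m\ge\frac{d-2}{d-2+(m+2)h}\cdot\frac{\kappa h}{bd}\ge\frac{\mathcal R_m}{7b}.$$

## 4 Discussion and limitations

**What has been removed.** The original lower bound expands the second derivative of the oracle quotient against the complete likelihood score. It then computes the moments of the resulting cubic form and assembles an exact second-moment formula (Li and Li 2026, (U1)–(U6)). Here the only calculation involving the query is the norm of a matrix with $1\times1$ and $2\times2$ blocks. The remaining divergence has two components. The constraint $X^T\theta=y$ determines one, and the other can be computed while discarding every multiple of $X$.

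The original upper bound switches between an isotropic rule and PCA. It uses an exact prediction-metric identity, spherical fourth moments, the Ky Fan principle and integrated tail bounds. Here one rule serves for every $m$, and none of these steps occurs. Both proofs use a net of the sphere.

**Scope of the argument.** The middle bound in (5) implies $\liminf_{m\to\infty} mV_m\ge2\kappa$, which is the lower half of the sharp limit in Theorem 8 of the source paper. We do not reprove that paper's other asymptotic results or its results on label feedback. Lemma 2 relies on the inputs being Gaussian. The constant $1650$ has not been optimized.

## Appendix A Query projection and the lower bound

### A.1 Proof of Lemma 2

Fix $\Pi$, $X\ne0$ and $y$. In this subsection $\mathbb E$ integrates only over $(q,Z)$, whose Gaussian density we denote by $\varphi$. Since $\nabla_q\varphi=-Aq\,\varphi$,

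$$\psi=-\int\bar g\,\nabla_q\varphi\;dq\,dZ.$$

The function $\bar g$ does not depend on $\Pi$. As a posterior average of $g$, it satisfies $|\bar g|\le b|y|\|q\|/\|X\|$. Thus $\psi$ is smooth in $\Pi$ and may be differentiated under the integral.

Use the coordinates of (4), and write $q=L\nu$ and $Z_l=L\zeta_l$ with $\nu,\zeta_l$ independent standard Gaussian vectors. Because $\det\Sigma$ is constant,

$$D_{ij}\varphi=\sqrt h\,S_{ij}\varphi,\qquad S_{ij}=\nu_i\nu_j+\sum_{l=1}^m\zeta_{li}\zeta_{lj}.$$

As $L\nabla_q=\nabla_\nu$, the $k$th coordinate of $LD_{ij}\psi$ is $\sqrt h\,c_{ijk}$, where $c_{ijk}=\mathbb E[\bar gH_{ijk}]$ and

$$H_{ijk}=\nu_kS_{ij}-\partial_{\nu_k}S_{ij}=(\nu_i\nu_j\nu_k-\delta_{ik}\nu_j-\delta_{jk}\nu_i)+\sum_{l=1}^m\nu_k\zeta_{li}\zeta_{lj}.$$

The bracket and each of the $m$ other summands are Hermite monomials of degree three, and distinct Hermite monomials are orthogonal. The $m$ summands have norm one and occur for no other triple $(i,j,k)$ with $i\le r<j$. There are two cases for the bracket.

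- If $k\in\{i,j\}$, it is $(\nu_i^2-1)\nu_j$ or $\nu_i(\nu_j^2-1)$. It has squared norm two and occurs for no other triple.
- Otherwise it is $\nu_i\nu_j\nu_k$. It has norm one and occurs for exactly one other triple: $(k,j,i)$ if $k\le r$, and $(i,k,j)$ if $k>r$.

The Gram matrix of the $H_{ijk}$ is therefore block diagonal, with blocks

$$(m+2)\qquad\text{and}\qquad\begin{pmatrix}m+1&1\\1&m+1\end{pmatrix},$$

and its operator norm is $m+2$.

Put $F=\bar g-q^T\psi$. Each $H_{ijk}$ is orthogonal to linear functions of $q$, so $c_{ijk}=\mathbb E[FH_{ijk}]$. By Cauchy–Schwarz,

$$\|c\|^2=\mathbb E\Bigl[F\sum c_{ijk}H_{ijk}\Bigr]\le(\mathbb EF^2)^{1/2}\sqrt{m+2}\,\|c\|.$$

This is Bessel's inequality, and it gives $\sum_a\|D_a\psi\|_\Sigma^2=h\|c\|^2\le(m+2)h\,\mathbb EF^2$. Finally, $F$ is also orthogonal to linear functions of $q$, so

$$\mathbb E(\bar g-q^T\theta)^2=\|\psi-\theta\|_\Sigma^2+\mathbb EF^2.$$

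Averaging over $(\Pi,X,y)$ proves the lemma. $\square$

### A.2 Proof of Lemma 3

*The gradient.* Differentiating $\theta=yAX/Q$ and using (4) gives

$$LD_{ij}\theta=-\sqrt{h/d}\;U\,(I-ee^T)B_{ij}e.$$

Since $\|(I-ee^T)B_{ij}e\|^2=e_i^2+e_j^2-4e_i^2e_j^2$, summing over $i\le r<j$ yields

$$\Gamma=\frac{hU^2\mu}{d},\qquad \mu=(d-r)T+r(1-T)-4T(1-T)\le d-1.$$

By (2), $\mathbb E\mu=2p/d-4\kappa=2d\kappa$. Hence $J=2\kappa h$.

To bound $\|\Delta\|_A^2=\|L^{-1}\Delta\|^2$, we split $L^{-1}\Delta$ into its components along $e$ and orthogonal to $e$.

*The component along $e$.* Since $X^T\theta=y$ for every $\Pi$, we have $\theta^T\Sigma D_a\theta=(y/Q)X^TD_a\theta=0$ identically. Multiply by $\rho$, apply $D_a$ and sum over $a$. The result is $\theta^T\Delta=-\Gamma$. By (2), this says that $e^TL^{-1}\Delta=-hU\mu/\sqrt d$ almost surely, so

$$\mathbb E(e^TL^{-1}\Delta)^2=h\,\mathbb E[\mu\Gamma]\le(d-1)hJ. \tag{A1}$$

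*The component orthogonal to $e$.* The matrix $(I-ee^T)L^{-1}$ annihilates $X$, so we need $\Delta$ only modulo multiples of $X$. Write $\equiv$ for this congruence. It is preserved by $D_a$, because $X$ is held fixed. From $\Sigma D_a\theta\equiv-(\alpha y/Q)\Sigma(D_a\Pi)X$ we obtain

$$\Delta\equiv-\frac{\alpha y}{Q}\sum_a\Bigl\{D_a(\Sigma D_a\Pi)+\bigl(D_a\log(\rho/Q)\bigr)\,\Sigma D_a\Pi\Bigr\}X. \tag{A2}$$

For the first term, (4) gives

$$D_{ij}(\Sigma D_{ij}\Pi)=\lambda B_{ij}^2+2\Sigma(E_{jj}-E_{ii})=(2+\lambda)(E_{jj}-E_{ii}).$$

Its contribution to the sum is $(2+\lambda)(rI-d\Pi)X\equiv-(2+\lambda)d\,\Pi X$.

For the second term, (3) and $D_{ij}Q=-2\alpha X_iX_j$ give

$$D_{ij}\log(\rho/Q)=\frac{\alpha}{Q}(Q+3-U^2)X_iX_j.$$

Also, since $\|\Pi X\|^2=bQT$ and $\|(I-\Pi)X\|^2=Q(1-T)$,

$$\sum_{i\le r<j}X_iX_j\,\Sigma B_{ij}X=bQ\{(1-T)\Pi X+T(I-\Pi)X\}\equiv bQ(1-2T)\,\Pi X.$$

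Substitute these into (A2), and put $N=(Q-d)-(U^2-3)$. Then

$$\Delta\equiv\frac{\alpha y}{Q}\bigl\{2d(1+\lambda T)-\lambda(1-2T)N\bigr\}\Pi X.$$

Here $(y/Q)L^{-1}\Pi X=U\Pi e/\sqrt d$ and $\|(I-ee^T)\Pi e\|^2=T(1-T)$. Weighting by $U^2$ changes the law of $U^2$ from $\chi_1^2$ to $\chi_3^2$, so $\mathbb E[U^2N]=0$ and $\mathbb E[U^2N^2]=2d+6$. The variable $T$ is independent of $(Q,U)$, with $1+\lambda T\le b$ and $|1-2T|\le1$. Consequently

$$\mathbb E\|(I-ee^T)L^{-1}\Delta\|^2\le\frac{\alpha^2\kappa}{d}\bigl\{4d^2b^2+\lambda^2(2d+6)\bigr\}=\{2bd+(1+3/d)h\}J.$$

Adding (A1) proves the lemma. $\square$

### A.3 Integration by parts

For fixed $X\ne0$ and $y$, the Haar integral of $\sum_aD_a\{\rho\,(\psi-\theta)^T\Sigma D_a\theta\}$ vanishes. Expanding and integrating over $(X,y)$ gives

$$J=\mathbb E\,(\psi-\theta)^T\Delta+\mathbb E\sum_a(D_a\psi)^T\Sigma D_a\theta.$$

Fubini's theorem applies because Lemmas 2 and 3, together with $V_m\le\mathbb Eg^2=1/d$, make every term absolutely integrable. By Cauchy–Schwarz and the same two lemmas,

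$$J^2\le V_m\bigl\{\mathbb E\|\Delta\|_A^2+(m+2)hJ\bigr\}\le V_m\,J\,\{2bd+(m+d+2+3/d)h\}.$$

Since $J=2\kappa h$, this is the middle inequality of (5).

For $d\ge2$ we have $d+1+3/d\le9d/4$. The last expression in braces is therefore at most

$$(2b+9h/4)d+(m+1)h\le(1+2b+9h/4)\max\{d,(m+1)h\}.$$

As $\mathcal R_m=\kappa h/\max\{d,(m+1)h\}$, the first inequality of (5) follows. $\square$

## Appendix B Posterior comparison and the upper bound

### B.1 Proof of Lemma 4

*Prediction error.* Put $\Sigma_M=I+\lambda M\succeq I$ and $\theta_M=y\Sigma_M^{-1}X/(X^T\Sigma_M^{-1}X)$. The rule $q^T\theta_M$ depends only on $O$. The difference $v=\theta_M-\theta$ is orthogonal to $X$, whereas $\Sigma_M\theta_M$ and $\Sigma\theta$ are multiples of $X$. Hence

$$\|v\|^2\le v^T\Sigma_Mv=v^T(\Sigma-\Sigma_M)\theta\le\lambda\|v\|\,\|(\Pi-M)\theta\|.$$

By (2), $\mathbb E[\theta\theta^T\mid\Pi,Z]=A/d^2\preceq I/d^2$. Since $q$ is independent of $v$ given $\Pi$, (1) gives

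$$V_m\le\mathbb E\|v\|_\Sigma^2\le b\lambda^2\,\mathbb E\|(\Pi-M)\theta\|^2\le\frac{b\lambda^2}{d^2}\mathcal M.$$

Comparison with a constant estimator gives $\mathcal M\le\mathbb E\|\Pi-rI/d\|_F^2=p/d$.

*Sample covariance.* Suppose $m\ge16d$. Put $\hat\Sigma=m^{-1}\sum_lZ_lZ_l^T$, $W=L^{-1}\hat\Sigma L^{-1}-I$ and $\sigma^2=\mathbb E\|W\|_{\rm op}^2$. A maximal $1/4$-separated subset $\mathcal N$ of the unit sphere has at most $9^d$ points, by comparing volumes. Approximating an extremal eigenvector by a point of $\mathcal N$ shows that $\|W\|_{\rm op}\le2\max_{x\in\mathcal N}|x^TWx|$.

For a unit vector $x$, the variable $m\,x^TWx$ has the law of $\chi_m^2-m$. Thus, for $|s|\le1/4$,

$$\log\mathbb E\exp(sm\,x^TWx)=m\sum_{k\ge2}\frac{(2s)^k}{2k}\le2ms^2.$$

Take $s=\sqrt{d/m}$. The function $t\mapsto\cosh\sqrt t$ is convex, so Jensen's inequality gives

$$\cosh\bigl(\tfrac12\sqrt{md}\,\sigma\bigr)\le\sum_{x\in\mathcal N}\mathbb E\cosh\bigl(\sqrt{md}\;x^TWx\bigr)\le9^d\exp(2d).$$

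Hence $\frac12\sqrt{md}\,\sigma\le\log2+(2+\log9)d\le5d$, and

$$\mathbb E\|\hat\Sigma-\Sigma\|_{\rm op}^2\le b^2\sigma^2\le\frac{100\,b^2d}{m}. \tag{B1}$$

*A second posterior draw.* Let $\Pi'$ be a conditionally independent copy of $\Pi$ given $Z$, and put $\Sigma'=I+\lambda\Pi'$. Then

$$\lambda\|\Pi-\Pi'\|_{\rm op}\le\|\hat\Sigma-\Sigma\|_{\rm op}+\|\hat\Sigma-\Sigma'\|_{\rm op}.$$

The two terms on the right have the same law, because $(\Pi',Z)$ and $(\Pi,Z)$ do. The matrix $\Pi-\Pi'=(I-\Pi')-(I-\Pi)$ has rank at most $2\min(r,d-r)\le4p/d$. By (B1),

$$\mathcal M=\tfrac12\,\mathbb E\|\Pi-\Pi'\|_F^2\le\frac{2p}{d}\cdot\frac{4}{\lambda^2}\cdot\frac{100\,b^2d}{m}=\frac{800\,b^2p}{m\lambda^2}.\qquad\square$$

### B.2 Completion of Theorem 1

Since $p/d^2\le2\kappa$, the first two bounds of Lemma 4 give, for every $m$,

$$V_m\le2b^2\kappa\,\frac hd.$$

If $m<16d$, then $m+1\le16d$. As $h\le b$, the same inequality gives $V_m\le32b^3\kappa/(m+1)$.

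If $m\ge16d$, then $m\ge32$, and the last bound of Lemma 4 gives

$$V_m\le\frac{1600\,b^3\kappa}{m}\le\frac{1650\,b^3\kappa}{m+1}.$$

In both cases $V_m\le1650\,b^3\mathcal R_m$. Together with Appendix A, this proves (5). $\square$
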